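\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\tV}{\widetilde V}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Array imaging of extended objects\\ through thick random media}
\author{Claude}
\date{Autonomous unpublished manuscript}

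\begin{document}
\maketitle

\begin{abstract}
We study single frequency array imaging of a thin reflector, at a known range, through an
unknown random medium. Propagation is described by the It\^o--Schr\"odinger equation with a
smooth covariance. We prove that the modulus of every compactly supported, piecewise smooth
reflectivity can be recovered from the response operator measured in one realization of the
medium. The aperture needed is polynomial in the optical depth and in the ratios of the length
scales of the problem, although the coherent wave is exponentially small. As the aperture $a$
grows, the mean absolute error in the squared modulus is at most $a^{-1/2+o(1)}$ for smooth
objects and $a^{-1/5+o(1)}$ for objects with edges. The method is non-iterative and tolerates
polynomially small additive noise. It needs no sparsity, guide star or isoplanatic patch. Its
basis is that singular vectors with nearly equal singular values illuminate a level curve of
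the object, and that the position errors caused by the medium average out on their span.
\end{abstract}
\smallskip\noindent\textbf{AMS classification scheme numbers.} 35R30, 35R60, 78A46, 78A48

\section{Introduction}

Arrays that record a full response matrix are used in ultrasonics, seismology and optical
microscopy. In all these areas the waves cross a medium whose small scale structure is unknown.
The part of the wave that propagates as in a homogeneous medium decays exponentially with the
optical depth $\tau$, which is the range measured in scattering mean free paths. Migration
therefore degrades quickly with depth. Coherent interferometry (CINT) \cite{BPT05,BGPT11}
migrates correlations of the data instead. It gives statistically stable images, but with a
blur that is set by the medium and does not shrink as the array grows.

Chai, Moscoso and Papanicolaou \cite{CMP15} argued that a large aperture can stabilize images
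even at a single frequency. They considered a few well separated point scatterers in a random
phase model, and showed that normalized inner products of Green's function vectors have small
variance for large arrays. The two methods they analyzed, MUSIC and hybrid-$\ell_1$, compare
the singular vectors of the data with the Green's function vectors of the homogeneous medium.
The means of these inner products are exponentially small in $\tau$. This leaves two questions.
Can a large array remove the effect of the medium once the coherent wave is lost? Can it do so
for an object that is not sparse, whose singular vectors cannot be attached to individual
scatterers?

In this paper we answer both questions positively for thin, piecewise smooth objects at a known
range. We use the white noise paraxial model with a smooth covariance and a continuous aperture.
This model includes diffraction, scintillation and all orders of forward scattering. We give an
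explicit formula that estimates the squared modulus $|\rho|^2$ of the reflectivity from one
response operator. To describe its accuracy, let $b$ be the resolution of the array in a
homogeneous medium and $l$ the correlation length of the medium. Let the object be smooth on a
scale $d\le l$. Let it lie in a window of radius $D$ that is larger than the CINT blur and
smaller than the array. Up to arbitrarily small powers of the Fresnel number, the mean absolute
error per unit area is then at most $h_\ast/d$, where
\[
h_\ast\asymp\tau^{3/2}\,D\,\sqrt{b/d}.
\]
For objects with edges the square root is replaced by a fifth root. The length $h_\ast$ tends to
zero as the aperture grows, and it contains no exponential of $\tau$. The precise statement is
Theorem~\ref{thm:main}.

The method rests on the following observation. Forward propagation is unitary, so for a large
array the time reversal operator is nearly unitarily equivalent to multiplication by $|\rho|^2$.
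Its eigenvectors in a narrow spectral band thus illuminate a thin neighborhood of a level curve
of $|\rho|^2$. To locate this curve, we compress the position operator of the \emph{homogeneous}
medium to the band. That operator is in error by as much as the CINT blur. We show, however,
that the error takes a wave living on a curve to a wave whose mean intensity is spread over the
plane. The compression discards almost all of it. A trace formula then assembles the level
curves into an image and fills in the regions where $|\rho|$ is constant.

Several methods improve on CINT. Two-point CINT \cite{BK17,BG20,BG21} attains the homogeneous
resolution for relative positions, or for the modulus of the Fourier transform of the
reflectivity. It is analyzed in the random travel time model for a small imaging region; in
\cite{BG20} the region is smaller than $l$. Speckle correlation imaging is analyzed in the
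paraxial model in \cite{GS18}, with data from many positions of the source. Green's function
vectors can be estimated by dictionary learning from many sparse scenes \cite{Christie24}, or by
blind source separation when the object consists of point scatterers \cite{BP26}. In optics,
extended objects are imaged from the reflection matrix by correcting aberrations locally
\cite{Badon20,Lee21,Najar23}, or by fitting a stack of phase screens \cite{Kang23,Hoang26}. The
support for these last methods is mainly experimental. We know of no earlier proof that a general
extended object can be recovered below the CINT blur, through a thick diffracting medium, with a
polynomial aperture.

Our construction borrows several ideas. The use of singular vectors for focusing goes back to
\cite{PF94}. Subspaces of singular vectors are used in \cite{BPV08} to illuminate the edges of
extended reflectors, and the factorization of the time reversal operator through $|\rho|^2$ is
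used in \cite{Lee21}. Keeping only diagonal blocks in the singular basis is suggested by the
hybrid method of \cite{CMP15}. Compressed position operators are familiar from the theory of
Wannier functions \cite{Kivelson82}, and our regularized inverse is Girko's Hermitization
\cite{Girko84}. The averaging that we apply to objects with edges is related to \cite{Kang15}.
The closed moment equations of the paraxial model are classical; see \cite{DP84,GS16,BN24}. We
use them to obtain a bound that holds at every depth, without a scaling limit.

The paper is organized as follows. The data model is given in \S\ref{sec:model} and the imaging
method in \S\ref{sec:method}. In \S\ref{sec:random} we state the moment estimates, the imaging
theorem and a related result on focusing. We conclude in \S\ref{sec:conclusions}. All proofs are
in the appendix.

\section{Data model}\label{sec:model}

The object lies in the plane at range $t=0$ and the array in the plane $t=L$. We identify points
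of $\mR^2$ with complex numbers and write $B_r$ for the disc of radius $r$ centered at the origin.
Operators act on $L^2(\mR^2)$, and a function also denotes multiplication by it. The position and
wave vector operators are $\sy$ and $\sfp=-\rmi\nabla$. We write $A^T$ for the transpose, and
$\|A\|$, $\|A\|_{\HS}$, $\|A\|_{\tr}$ for the operator, Hilbert--Schmidt and trace norms.

At wavenumber $\kappa$, the propagator from the object to the array is $U=U(L)$, where
\begin{equation}\label{eq:IS}
\mathrm{d}U(t)=\frac{\rmi}{2\kappa}\Delta U(t)\rmd t+\rmi\,\mathrm{d}\mathcal{B}_t\,U(t)
-\frac{1}{2\ell_s}U(t)\rmd t,\qquad U(0)=I .
\end{equation}
Here $\ell_s$ is the scattering mean free path and $\mathcal{B}$ is a real centered Gaussian
field with
\[
\mE\,\mathcal{B}_t(x)\mathcal{B}_{t'}(x')=\frac{\min(t,t')}{\ell_s}R\Big(\frac{x-x'}{l}\Big),
\qquad R(x)=\int\Phi(q)\rme^{\rmi q\cdot x}\rmd q .
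\]
We assume that $\Phi$ is an even probability density with $\Phi(q)=O((1+|q|)^{-n})$ for every $n$.
Equation \eqref{eq:IS} has a unique mild solution, and it conserves the $L^2$ norm \cite{DP84}.
For its derivation from the wave equation see \cite{GS09}. Transposition reverses the order in
which the medium is crossed, so $U^T$ has the same law as $U$. Both are isometries, and hence $U$
is unitary. In a homogeneous medium the propagator is $U_0=\rme^{\rmi L\Delta/2\kappa}$.

The array has radius $a$. It is apodized by $\chi(x)=\chi_1(x/a)$, where
$\chi_1\in C_c^\infty(B_1)$ takes values in $[0,1]$ and equals $1$ on $B_{3/4}$. For a thin
reflector with reflection coefficient $\rho$, the measured response operator is
\begin{equation}\label{eq:data}
P=\chi\,U\rho\,U^T\chi+\mathcal{E}.
\end{equation}
The noise $\mathcal{E}$ may depend on the medium. Both $U$ and $\rho$ are unknown.

The relevant scales are
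\begin{equation}\label{eq:scales}
\tau=\frac{L}{\ell_s},\qquad l_c=\frac{l}{\sqrt\tau},\qquad a_e=\frac{L}{\kappa l_c},\qquad
b=\frac{L}{\kappa a},\qquad F=\frac{a}{b}.
\end{equation}
We assume $\tau\ge1$. The length $l_c$ is the decoherence length. The length $a_e$ is the radius
of the CINT blur and, up to a constant, the effective aperture of \cite{CMP15}. The Fresnel number
$F$ is our large parameter. The random phase model requires $a_e\ll l$, and aberration correction
on isoplanatic patches is designed for $a_e\lesssim l_c$. We impose neither condition.

Let $0<d\le D$. The reflectivity is a complex function with $|\rho|\le1$ that vanishes outside
$B_D$. We assume that it is smooth off a closed set $\Gamma$ of edges, with
\begin{equation}\label{eq:object}
|\partial^\alpha\rho|\le C_\alpha d^{-|\alpha|}\ \text{ off }\Gamma,\qquad
|\{y:\dist(y,\Gamma)\le r\}|\le C_\Gamma\, r\,D^2/d\ \text{ for }0<r\le d .
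\end{equation}
Thus $d$ is the feature size, and the edges have total length $O(D^2/d)$. We call the object
\emph{smooth} if $\Gamma$ is empty. There is no genericity assumption. In particular, binary masks
are allowed.

\section{Imaging with bands of singular vectors}\label{sec:method}

Fix a small $\epsilon>0$. The method uses a smoothing length $\delta$ and a number $S$ of gray
levels, given by
\begin{equation}\label{eq:parameters}
S=F^{-\epsilon}N,\qquad
\begin{cases}
N=d/b,\quad\delta=0&\text{for smooth objects},\\
N=(d/b)^{2/5},\quad\delta=Nb&\text{for objects with edges}.
\end{cases}
\end{equation}
Neither depends on the medium.

\subsection{Level curve recovery}

Let $\Lambda$ be the projection onto wave vectors $|p|\le1/(2b)$, and let
$T_xf=f(\cdot+x)$. Fix a probability density $\psi\in C_c^\infty(B_1)$. We back-propagate the
data in the homogeneous medium, average over small shifts, and form the time reversal operator:
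\begin{equation}\label{eq:H}
Q=\int\psi(x)\,T_{\delta x}\,\Lambda U_0^\ast PU_0^\ast\Lambda\,T_{\delta x}^\ast\rmd x,
\qquad H=QQ^\ast .
\end{equation}
In a homogeneous medium, $H$ acts on slowly varying waves approximately as multiplication by
\[
\sigma=|\rho_\delta|^2,\qquad\rho_\delta(y)=\int\psi(x)\rho(y+\delta x)\rmd x .
\]
For a smooth object, $\sigma=|\rho|^2$. For an object with edges, the averaging replaces each
jump by a steep ramp, which has level curves.

For each integer $j\ge2$, let $\Pi_j$ be the spectral projection of $H$ onto
$[(j-1)/S,(j+1)/S]$. On the range of $\Pi_j$ we define
\begin{equation}\label{eq:Z}
Z_j=Y_{j1}+\rmi Y_{j2},\qquad Y_{j\alpha}=\Pi_j\,\sy_\alpha\one_{B_{3D}}\Pi_j,\quad\alpha=1,2 .
\end{equation}
Under the assumptions of Theorem~\ref{thm:main} these are finite matrices, of total dimension
$O(D^2/b^2)$. The matrix $Z_j$ represents the level curve $\{\sigma=j/S\}$. We show in
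Proposition~\ref{prop:eigen} that, on average over the levels, the points of this curve are
approximate eigenvalues of $Z_j$.

\subsection{Reflectivity estimation}

Choose a resolution $h>0$ and put
\[
c_h(y)=\frac{\bar y}{|y|^2+h^2},\qquad\Psi_h(y)=\frac{h^2}{\pi(|y|^2+h^2)^2},\qquad
\bar\partial=\tfrac12(\partial_1+\rmi\partial_2).
\]
The function $\Psi_h$ is a probability density of width $h$, and $\bar\partial c_h=\pi\Psi_h$.
Hence
\begin{equation}\label{eq:cauchy}
\sigma\ast\Psi_h(z)=-\frac1\pi\int c_h(y-z)\,\bar\partial\sigma(y)\rmd y .
\end{equation}
This formula needs positions only where $\nabla\sigma\ne0$, which is where the matrices $Z_j$
supply them. We now replace each of its factors by an operator computed from the data.

Fix a real $\varphi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb{Z}}\varphi(\cdot-j)^2=1$, and let
$\varphi_j=\varphi(SH-j)$. Define
\begin{equation}\label{eq:C}
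\Cc(z)=\sum_{j\ge2}\varphi_j\,(Z_j-z)^\ast\big[(Z_j-z)(Z_j-z)^\ast+h^2\big]^{-1}\varphi_j .
\end{equation}
Fix also a real $v_1\in C_c^\infty(B_{1/4})$ with $\int v_1^2=4\pi^2$, and let
$v=b\,v_1(b\sfp)$. This filter turns a point source $\delta_y$ into a spot $f_y=v\delta_y$ of
width $b$ and unit norm. The imaging function is
\begin{equation}\label{eq:image}
\mathcal{I}_h(z)=\Big[-\frac1\pi\,\mathrm{Re}\,\tr\big(v\,\Cc(z)\,v\,[\bar\partial,H]\big)\Big]_0^1 ,
\end{equation}
where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. It is computed from one singular value
decomposition, followed by regularized matrix inversions.

\section{Active array imaging in random media}\label{sec:random}

From now on $C$ denotes a constant that depends only on $\Phi$, $\epsilon$, the constants in
\eqref{eq:object} and the fixed cutoff functions. It does not depend on $\tau$ or on any length.

\subsection{Moments of the propagator}\label{sec:moments}

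The distortion left after back-propagation is the unitary operator $V=U_0^\ast U$. Let
$W(q,r)=\rme^{\rmi(q\cdot\sy+r\cdot\sfp)}$ be the shift in phase space. Let $\mu$ be the law of
$(q,r)=\sum_i(q_i,t_iq_i/\kappa)$, where the $t_i$ form a Poisson process of rate $1/\ell_s$ on
$[0,L]$ and the $q_i$ are independent with density $l^2\Phi(lq)$. The first result is the
classical second moment formula in operator form.

\begin{proposition}\label{prop:second}
For every bounded deterministic operator $A$,
\begin{equation}\label{eq:second}
\mE\,V^\ast AV=\int W(q,r)^\ast A\,W(q,r)\rmd\mu .
\end{equation}
For every $n$, the $n$th moments of $l_c|q|$ and $|r|/a_e$ under $\mu$ are bounded by a constant
that depends only on $n$ and $\Phi$.
\end{proposition}

By duality, $\mE\,V\sigma V^\ast$ is multiplication by a blurred copy of $\sigma$. The transfer
function of the blur at spatial frequency $\xi$ is
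\begin{equation}\label{eq:blur}
\exp\Big(-\tau\int_0^1\Big[1-R\Big(\frac{sL\xi}{\kappa l}\Big)\Big]\rmd s\Big)
\le\exp\big(-c\min(\tau,a_e^2|\xi|^2)\big),
\end{equation}
with $c>0$ depending only on $\Phi$. Details much finer than $a_e$ are therefore exponentially
faint in the mean time reversal operator. The next result is what allows us to recover them. It
concerns the position error $\zeta_\alpha=V^\ast\sy_\alpha V-\sy_\alpha$.

\begin{proposition}\label{prop:spread}
For every deterministic Schwartz function $f$ and every deterministic Borel set
$\mathcal{O}\subset\mR^2$,
\begin{equation}\label{eq:spread}
\mE\|\one_{\mathcal{O}}\,\zeta_\alpha f\|^2\le C\tau^3\,|\mathcal{O}|\,\|f\|^2 .
\end{equation}
\end{proposition}

The total error $\mE\|\zeta_\alpha f\|^2$ is of order $a_e^2\|f\|^2$ for every $f$. By
\eqref{eq:spread}, very little of it remains in a thin neighborhood of a curve.

\subsection{Resolution and statistical stability}\label{sec:main}

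\begin{theorem}\label{thm:main}
Let $\rho$ satisfy the assumptions of \S\ref{sec:model}. Suppose that $F\ge C$ and
\begin{equation}\label{eq:regime}
d\ge F^{5\epsilon}b,\qquad F^{\epsilon}a_e\le D\le F^{-\epsilon}a,\qquad
\|\mathcal{E}\|\le(b/d)^2 .
\end{equation}
With $N$ as in \eqref{eq:parameters}, put
\begin{equation}\label{eq:hstar}
h_\ast=D\,\Big(\frac{\tau^3+\tau d^2/l^2}{N}\Big)^{1/2}.
\end{equation}
Then, for $b\le h\le D$,
\begin{equation}\label{eq:main}
\mE\,\frac1{D^2}\int_{B_{2D}}\big|\mathcal{I}_h(z)-|\rho(z)|^2\big|\rmd z
\le CF^{5\epsilon}\,\frac{h+h_\ast^2/h}{d}.
\end{equation}
\end{theorem}

The absolute value is inside the expectation, so \eqref{eq:main} controls the image formed in a
single realization. The image is compared with the object at its true position, with no unknown
shift or scale factor. The radius $D$ is only an upper bound for the size of the object, and it
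may be increased to meet \eqref{eq:regime}. This gives the following statement in terms of the
Fresnel length $r_F=\sqrt{L/\kappa}$.

\begin{corollary}\label{cor:poly}
Let $\gamma_0=1/2$ for smooth objects and $\gamma_0=1/5$ for objects with edges, and let
$0<\gamma<\gamma_0$. There are $\epsilon>0$ and $C_\gamma$, independent of $\tau$ and of all
lengths, with the following property. Let $n\ge2$ bound $\tau$ and the ratio of any two of the
lengths $l,d,D,r_F$. Suppose that
\[
a\ge n^{C_\gamma}r_F,\qquad\|\mathcal{E}\|\le(b/d)^2 .
\]
Form the image with window radius $F^{2\epsilon}r_F$ in place of $D$ and with
$h=r_F(r_F/a)^{\gamma_0}$. Then
\[
\mE\,\frac1{D^2}\int_{B_{2D}}\big|\mathcal{I}_h-|\rho|^2\big|\rmd z\le(r_F/a)^{\gamma}.
\]
\end{corollary}

\begin{remark}
The cross-spectral operator of a spatially incoherent source with intensity $\rho\ge0$ is
$\chi U\rho U^\ast\chi$. For such passive data we replace $U_0^\ast PU_0^\ast$ by $U_0^\ast PU_0$
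in \eqref{eq:H}. Theorem~\ref{thm:main} and Corollary~\ref{cor:poly} then hold with the same
proof, in which transposes are replaced by adjoints.
\end{remark}

\subsection{Focusing illuminations}\label{sec:focus}

The matrices $Z_j$ also give illuminations aimed at a prescribed point $z$. Write the positive
finite rank operator
\[
\frac{h^2}{\pi}\sum_{j\ge2}\varphi_j\big[(Z_j-z)(Z_j-z)^\ast+h^2\big]^{-2}\varphi_j
\]
as $\sum_i\xi_i\xi_i^\ast$, and let the array emit the waves $\chi\,\overline{U_0v\xi_i}$ in turn.
The total intensity in the plane of the object is
$J_z=\sum_i|U^T\chi\,\overline{U_0v\xi_i}|^2$.

\begin{theorem}\label{thm:focus}
Under the assumptions of Theorem~\ref{thm:main},
\[
\mE\int_{B_{2D}}\int|\nabla\sigma(y)|\Big(\sqrt{J_z(y)}-\sqrt{\Psi_h(y-z)}\Big)^2\rmd y\rmd z
\le CF^{5\epsilon}\,\frac{D^2}{d}\,\frac{h_\ast^2}{h^2}.
\]
\end{theorem}

For an object with features of size $d$ throughout the window, $\|\nabla\sigma\|_1$ is of order
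$D^2/d$. The theorem then says that, for $h^2\gg F^{5\epsilon}h_\ast^2$, the intensity is on
average close to the spot $\Psi_h(\cdot-z)$. Because of the weight, it makes no claim about energy
that falls where $\sigma$ is constant.

\section{Conclusions}\label{sec:conclusions}

In the white noise paraxial model, a large array recovers the modulus of a thin, piecewise smooth
reflectivity at one frequency and in one realization of the medium. The aperture needed grows
polynomially with the optical depth and the ratios of the length scales. The blur of
correlation-based imaging is thus not a limit on the information that can be stably extracted
from the response operator.

The results have several restrictions. The object is planar and at a known range, the aperture is
continuous, and the phase of $\rho$ is not recovered. The length $h_\ast$ is larger than the
diffraction limit $b$, and we do not claim that the exponents in \eqref{eq:hstar} are optimal.
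We have not tested the method numerically.

\appendix
\section*{Appendix}

\section{Proof of results in \S\ref{sec:moments}}\label{app:moments}

We rescale the range so that $0\le t\le T=L/\kappa$. Put $\nu=\tau/T$ and
$\Phi_l(p)=l^2\Phi(lp)$. The operator $V_t=\rme^{-\rmi t\Delta/2}U(t)$ satisfies $V_0=I$, $V_T=V$
and
\begin{equation}\label{eq:V}
\mathrm{d}V_t=\rmi\int\sqrt{\nu\Phi_l(p)}\;W(p,tp)V_t\;\mathcal{N}(\mathrm{d}t,\mathrm{d}p)
-\frac\nu2V_t\rmd t .
\end{equation}
Here $\mathcal{N}$ is a complex white noise with
$\overline{\mathcal{N}(\mathrm{d}t,\mathrm{d}p)}=\mathcal{N}(\mathrm{d}t,-\mathrm{d}p)$. We use the
relation
\begin{equation}\label{eq:weyl}
W(q,r)W(q',r')=\rme^{\rmi(r\cdot q'-q\cdot r')/2}\,W(q+q',r+r').
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
It\^o's formula gives, in the weak sense,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\mE\,V_t^\ast AV_t
=\nu\int\Phi_l(p)\,\mE\,V_t^\ast\big[W(p,tp)^\ast AW(p,tp)-A\big]V_t\rmd p .
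\]
Multiply by $\rme^{\nu t}$, integrate and iterate. The resulting series converges in norm, and by
\eqref{eq:weyl} it is the Poisson average \eqref{eq:second}. Under $\mu$, each component of $l_cq$
and $r/a_e$ has mean zero, and its cumulant of order $n\ge2$ is $O(\tau^{1-n/2})$. Since
$\tau\ge1$, all moments are bounded.
\end{proof}

We need a filtered version of \eqref{eq:second}. For a finite complex measure $\check m$, let
\[
m(q,r)=\int\rme^{\rmi(q\cdot x-r\cdot\xi)}\,\check m(\mathrm{d}\xi,\mathrm{d}x),\qquad
V[m]=\int W(\xi,x)VW(\xi,x)^\ast\,\check m(\mathrm{d}\xi,\mathrm{d}x).
\]
Then $V[1]=V$, and $\|V[m]\|$ is at most the total variation of $\check m$. Conjugation by
$W(\xi,x)$ multiplies $W(q,r)$ by $\rme^{\rmi(q\cdot x-r\cdot\xi)}$. Expanding
$V[m]^\ast A^\ast AV[m]$ and applying \eqref{eq:second} therefore gives, for bounded deterministic
$A$ and $A'$,
\begin{equation}\label{eq:filter}
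\mE\|A\,V[m]A'\|_{\HS}^2=\int|m(q,r)|^2\,\|A\,W(q,r)A'\|_{\HS}^2\rmd\mu .
\end{equation}
In particular $\mE\|V[m]f\|^2=\|f\|^2\int|m|^2\rmd\mu$. This identity defines $V[m]f$ for every
$m\in L^2(\mu)$. Differentiating the conjugation at $(\xi,x)=0$ gives
\begin{equation}\label{eq:commutators}
[\sy_\alpha,V[m]]=-V[r_\alpha m],\qquad[\partial_\alpha,V[m]]=\rmi V[q_\alpha m].
\end{equation}
These are identities between bounded operators when $m$ is a Schwartz function. For $m=1$ they
hold in mean square on each Schwartz function $f$.

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
Let $\|f\|=1$, and put
\[
\mathcal{W}_t(q,r)=V_t^\ast W(q,r)V_t,\qquad
M_t(q,r)=\mE\|\one_{\mathcal{O}}\mathcal{W}_t(q,r)f\|^2\le1 .
\]
By \eqref{eq:V} and \eqref{eq:weyl},
\begin{multline}\label{eq:W}
\mathrm{d}\mathcal{W}_t(q,r)=-2\int\sqrt{\nu\Phi_l(p)}\,\sin\frac{p\cdot(r-tq)}2\;
\mathcal{W}_t(q+p,r+tp)\,\mathcal{N}(\mathrm{d}t,\mathrm{d}p)\\
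-\nu\Big[1-R\Big(\frac{r-tq}{l}\Big)\Big]\mathcal{W}_t(q,r)\rmd t .
\end{multline}
Take $r=0$ and differentiate in $q_\alpha$ at $q=0$. The drift is $O(|q|^2)$ and does not
contribute. The It\^o isometry then gives
\begin{equation}\label{eq:isometry}
\mE\|\one_{\mathcal{O}}\zeta_\alpha f\|^2
=\nu\int_0^Tt^2\int p_\alpha^2\,\Phi_l(p)\,M_t(p,tp)\rmd p\rmd t .
\end{equation}
It\^o's formula applied to \eqref{eq:W} also gives
\[
\partial_tM_t(q,r)=4\nu\int\Phi_l(p)\sin^2\frac{p\cdot(r-tq)}2\,
\big[M_t(q+p,r+tp)-M_t(q,r)\big]\rmd p .
\]
This is the Kolmogorov equation of a jump process with bounded rates. Thus
$M_t(q,r)=\mE M_0(q_0,r_0)$, where $(q_s,r_s)$ starts from $(q,r)$ at $s=t$ and runs down to
$s=0$. It jumps by $(p,sp)$ at a rate at most $4\nu\Phi_l(p)\rmd p$.

Start the process from $(p,tp)$, where $p$ has density proportional to $p_\alpha^2\Phi_l(p)$. Let
$G(s)$ be the supremum of the density of $r_s$, so that $G(t)\le Cl^2/t^2$. If $r_s$ lies in a set
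$A$, then either $r_t\in A$ or some jump landed in $A$. Hence
\[
\mP(r_s\in A)\le\mP(r_t\in A)+4\nu\int_s^t\mP(r_u+up'\in A)\rmd u ,
\]
where $p'$ has density $\Phi_l$ and is independent of $r_u$. The density of $r_u+up'$ is bounded by
the supremum of the density of either summand. Therefore
\[
G(s)\le\frac{Cl^2}{t^2}+4\nu\int_s^t\min\Big(G(u),\frac{Cl^2}{u^2}\Big)\rmd u .
\]
Use the second term of the minimum for $u>1/\nu$, and Gronwall's inequality for $u\le1/\nu$. This
gives $G(s)\le Cl^2(t^{-2}+\nu^2)$ for all $s>0$, and so also for $s=0$.

Now $M_0(q,r)=\int_{\mathcal{O}}|f(y+r)|^2\rmd y$ does not depend on $q$, and its integral in $r$ is
$|\mathcal{O}|$. Since $\int p_\alpha^2\Phi_l\le Cl^{-2}$, the inner integral in
\eqref{eq:isometry} is at most $C(t^{-2}+\nu^2)|\mathcal{O}|$. Integration in $t$ gives the bound
$C(\tau+\tau^3)|\mathcal{O}|$.
\end{proof}

\section{Proof of results in \S\ref{sec:main} and \S\ref{sec:focus}}\label{app:main}

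We take $b$ as the unit of length, so that $a=L/\kappa=F$. For an operator $A$ we write
$\partial_\alpha A$ for the commutator $[\partial_\alpha,A]$, and $\partial A$ when the index does
not matter. Put
\[
k=\frac{F^\epsilon}{l_c},\qquad\beta=1+kd,\qquad\Vc=\frac{D^2}{d},\qquad
\eta=k\delta+d^{-2},\qquad\omega=\frac{\tau^3+\beta^2}{S}.
\]
By \eqref{eq:parameters} and \eqref{eq:regime}, we have $k\le F^{-\epsilon}$ and
$F^\epsilon\le S\le N\le d\le D\le F^{1-\epsilon}$. In both cases of \eqref{eq:parameters} we also
have $k\le\beta/N$ and $\eta\le2\beta N^{-3/2}$. Hence
\begin{equation}\label{eq:budget}
(S\eta)^2+\beta(\eta+k+1/S)\le C\omega,\qquad D^2\omega\le CF^{3\epsilon}h_\ast^2 .
\end{equation}
A number, vector or operator is \emph{negligible} if its norm is $O(F^{-n})$ for every $n$,
uniformly in all parameters. We write $\simeq$ for equality up to a negligible term.

\subsection{Level sets of the object}

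\begin{lemma}\label{lem:object}
The gradient of $\rho$ is a measure of total variation at most $C\Vc$. Moreover,
$\|\nabla\sigma\|_1\le C\Vc$ and $\|\sigma-|\rho|^2\|_1\le C\delta\Vc$. The derivatives of order $n$
of $\rho_\delta$ and $\sigma$ are $O(N^{-n})$. Finally,
\begin{equation}\label{eq:band}
\sup_{c\in\mR}\int_{|\sigma-c|\le4/S}|\nabla\sigma|\rmd y\le CF^\epsilon\,\Vc/S .
\end{equation}
\end{lemma}

\begin{proof}
For $|x|\le d$, treat separately the points within distance $|x|$ of $\Gamma$. Then
\eqref{eq:object} gives $\|\rho(\cdot+x)-\rho\|_1\le C\Vc|x|$, which implies the first three claims.

Let $\ell(y)=\min(d,\delta+\dist(y,\Gamma))$, with $\ell=d$ if $\Gamma$ is empty. This function is
$1$-Lipschitz and $\ell\ge N$. In the convolution defining $\rho_\delta$, put derivatives on $\rho$
if $\dist(y,\Gamma)>\delta$, and on $\psi$ otherwise. It follows that the derivatives of order $n$
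of $\rho_\delta$, and hence of $\sigma$, are $O(\ell(y)^{-n})$. Summing \eqref{eq:object} over
dyadic distances from $\Gamma$ gives $\int_{B_{4D}}\ell^{-1}\le C\Vc\log F$.

Let $\theta=4/S$ and $n=\lceil2/\epsilon\rceil$. Cover $B_{2D}$ by the maximal dyadic squares whose
side $s$ satisfies $s\le\theta^{1/n}\ell$ on the whole square. By maximality and the Lipschitz
property, also $s\ge\theta^{1/n}\ell/5$ on the square. On such a square, a Taylor polynomial $g$ of
degree $n-1$ satisfies $|\sigma-g|\le C\theta$ and $|\nabla(\sigma-g)|\le C\theta/s$. On each line
parallel to an axis, $g$ has at most $n$ intervals of monotonicity. So the integral of $|\nabla g|$
over the part of the square where $|g-c|\le C\theta$ is at most $Cs\theta$. The square therefore
contributes at most
\[
Cs\theta\le C\theta^{1-1/n}\int_{\text{square}}\ell^{-1}\rmd y
\]
to the left side of \eqref{eq:band}. Sum over the squares and use
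$S^{1/n}\log F\le CF^\epsilon$.
\end{proof}

\subsection{A propagator of finite range}

Fix an even $m_0\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and let
\[
\tV=V[m],\qquad m(q,r)=m_0(q/k)\,m_0(r/D).
\]
This operator is obtained from $V$ by two commuting operations. One multiplies the kernel by
$m_0((y-y')/D)$. The other multiplies the kernel in Fourier variables by $m_0((p-p')/k)$. Thus
$\tV$ enlarges supports by at most $D$ and Fourier supports by at most $k$. The same is true of its
adjoint, transpose and complex conjugate, and of their commutators with $\sy$ and $\partial$. By
\eqref{eq:commutators} and scaling, for every realization,
\begin{equation}\label{eq:bounds}
\|\tV\|\le C,\qquad\|[\sy_\alpha,\tV]\|\le CD,\qquad\|\partial\tV\|\le Ck,\qquad
\|\partial^2\tV\|\le Ck^2 .
\end{equation}
We will also use that, for any operator $A$,
\begin{equation}\label{eq:shift}
\|T_xAT_x^\ast-A\|\le C|x|\max_\alpha\|\partial_\alpha A\|,\qquad
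\|[v,A]\|\le C\max_\alpha\|\partial_\alpha A\| .
\end{equation}
The second bound follows from the first, because $v$ is convolution with a fixed Schwartz function.

Call a vector $u$ \emph{confined} if its norm is bounded by a fixed power of $F$, it is negligible
outside $B_{CD}$, and its Fourier transform is negligible outside $B_c$, for some fixed $C$ and
$c<1/2$. For such a vector $\Lambda u\simeq u$. The spots $f_y$ with $y\in B_{2D}$ are confined.
Confinement is preserved by the finite range operators just listed, and by convolution with a fixed
Schwartz function.

It is also preserved by multiplication by any function that is constant outside $B_{2D}$ and whose
derivatives of order $n\ge0$ are $O(F^{-n\epsilon/2})$. Indeed, the Fourier transform of such a
function has negligible $L^1$ norm outside any fixed disc about the origin. By
Lemma~\ref{lem:object}, this applies to $\rho_\delta$, $\sigma$ and $\varphi(S\sigma-j)$, and to
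$\rme^{\rmi s\sigma}$ for $|s|\le F^{\epsilon/2}S$.

\begin{lemma}\label{lem:event}
There is an event $\Omega_0$, whose complement has negligible probability, on which the following
hold.
\begin{enumerate}
\item[(a)] For confined $u$ we have $Vu\simeq\tV u$, and likewise for the adjoints, transposes and
complex conjugates. In particular, $V$, $V^\ast$, $V^T$ and $\overline V$ preserve confinement.
\item[(b)] For confined $u$ we have $\big(\partial(\tV\tV^\ast)\big)u\simeq0$.
\item[(c)] The norm $\|(\Lambda U_0^\ast\chi U-\Lambda\tV)\one_{B_{2D}}\|_{\HS}$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $k=F^\epsilon/l_c$ and $D\ge F^\epsilon a_e$, the moment bounds of
Proposition~\ref{prop:second} show that
\begin{equation}\label{eq:tail}
\varrho=\int(1+|r|^2)\,|1-m|^2\rmd\mu
\end{equation}
is negligible. Let $A=\one_{B_F}\Lambda$, so that $\|A\|_{\HS}\le CF$. Consider the operators
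\[
(V-\tV)A,\qquad A^\ast(V-\tV),\qquad\chi U_0(V-\tV)\one_{B_{2D}} .
\]
By \eqref{eq:filter}, their Hilbert--Schmidt norms have mean square at most $CF^2\varrho$. For the
third operator we use that the kernel of $U_0W(q,r)$ has constant modulus $1/(2\pi F)$. Let
$\Omega_0$ be the event that all three norms are at most $\varrho^{1/4}$. Its complement has
probability at most $CF^2\varrho^{1/2}$.

A confined vector satisfies $Au\simeq u$, and its complex conjugate is confined. This proves (a).

The operator in (b) is bounded, so we may replace $u$ by $\Lambda u$. Then $u$ and $\tV\tV^\ast u$
have Fourier support in $B_1$, where differentiation is convolution with a fixed Schwartz function.
By (a) and the unitarity of $V$, the operator $\tV\tV^\ast-I$ is negligible on $u$ and on its
derivatives. This proves (b).

The range of $\tV\one_{B_{2D}}$ consists of functions supported in $B_{3D}$. For (c) it therefore
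suffices to show that $\Lambda U_0^\ast(1-\chi)U_0\one_{B_{3D}}$ has negligible Hilbert--Schmidt
norm. Its kernel from position $y$ to wave vector $p$ has modulus
\[
CF\,\Big|\int\rme^{\rmi F(|x|^2/2-x\cdot(p+y/F))}\,(1-\chi_1(x))\rmd x\Big| .
\]
Here $|p+y/F|\le1/2+3F^{-\epsilon}$, while $|x|\ge3/4$ on the support of $1-\chi_1$. The phase has
no stationary point there. Repeated integration by parts shows that this oscillatory integral is
negligible.
\end{proof}

\subsection{The time reversal operator}

In this subsection we work on $\Omega_0$. Let
\[
Q_1=\Lambda\tV\rho_\delta\tV^T\Lambda,\qquad H_1=Q_1Q_1^\ast .
\]
When these operators act on a confined vector, the projections $\Lambda$ and the tildes may be
dropped. Also, $\overline{\rho_\delta}\,\tV^\ast vf$ is confined, uniformly over unit vectors $f$.
Since $V$ is unitary, it follows that
\begin{equation}\label{eq:H1}
H_1Vu\simeq V\sigma u\ \text{ for confined }u,\qquad H_1v\simeq\tV\sigma\tV^\ast v .
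\end{equation}
Moreover, $\sigma\tV^\ast vf$ and $H_1vf$ are confined, uniformly over unit vectors $f$.

\begin{lemma}\label{lem:H}
The spectral projection of $H$ onto $[1/S,\infty)$ has rank at most $CD^2$. We have
$\|H-H_1\|\le C\eta$ and $\|\partial H_1\|\le C(k+1/N)$. For every operator $X$ of rank at most
$CD^2$,
\begin{equation}\label{eq:HH1}
|\tr(X\,\partial(H-H_1))|\le C\Vc\omega\|X\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $\tV_x=T_{\delta x}\tV T_{\delta x}^\ast$ and $\rho^x=\rho(\cdot+\delta x)$. By
Lemma~\ref{lem:event}(c), its transpose, and the bound on $\mathcal{E}$, we have $Q=Q_1+Q_2+Q_3$,
where
\[
Q_2=\int\psi(x)\,\Lambda\big(\tV_x\rho^x\tV_x^T-\tV\rho^x\tV^T\big)\Lambda\rmd x,\qquad
Q_3=\Lambda Q_3\Lambda,\qquad\|Q_3\|\le Cd^{-2}.
\]
By \eqref{eq:bounds} and \eqref{eq:shift}, for $|x|\le1$,
\begin{equation}\label{eq:Vx}
\|\tV_x-\tV\|\le Ck\delta,\qquad\|\partial(\tV_x-\tV)\|\le Ck^2\delta .
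\end{equation}
Hence $\|Q_2\|\le C\min(1,k\delta)$ and $\|H-H_1\|\le C\eta$. The bound on $\partial H_1$ follows
from the product rule and $|\nabla\rho_\delta|\le C/N$.

Let $\Lambda'$ be the projection onto $|p|\le1$. By the finite range property, $\Lambda'$ may be
inserted on both sides of $\rho^x$ in $Q_1$ and $Q_2$. For a finite measure $g$, the operator
$\Lambda'g\Lambda'$ is the integral against $g$ of the rank one operators
$(\Lambda'\delta_y)(\Lambda'\delta_y)^\ast$. Therefore
\[
\|\Lambda'\rho^x\Lambda'\|_{\tr}\le CD^2,\qquad
\|\partial(\Lambda'\rho^x\Lambda')\|_{\tr}\le C\Vc .
\]
Since $\Vc+kD^2=\beta\Vc$, the product rule and \eqref{eq:Vx} give
$\|\partial Q_1\|_{\tr}\le C\beta\Vc$ and $\|\partial Q_2\|_{\tr}\le Ck\delta\,\beta\Vc$. With
$H_2=(Q_1+Q_2)(Q_1+Q_2)^\ast$ we obtain
\[
\|\partial(H_2-H_1)\|_{\tr}\le C\eta\beta\Vc,\qquad\|\partial(H-H_2)\|\le Cd^{-2}.
\]
The second bound holds because differentiation is bounded on the range of $\Lambda$. Now
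\eqref{eq:HH1} follows from \eqref{eq:budget} and $D^2d^{-2}=\Vc/d$.

For the rank, let $\theta(y/D)$ be a smooth cutoff equal to $1$ on $B_{3D}$ and supported in
$B_{4D}$. Then $Q_1+Q_2=\Lambda\,\theta(\sy/D)A$ with $\|A\|\le C$. For $|p|\le1/2$, expand
$\theta(y/D)\rme^{\rmi p\cdot y}$ in a Fourier series on $[-4D,4D]^2$. The modes with wave vectors
outside $B_1$ have a negligible sum, and there are $O(D^2)$ other modes. So $\theta(\sy/D)\Lambda$
is negligibly close to an operator of rank $O(D^2)$. Thus $Q$ is within $Cd^{-2}<S^{-1/2}$ of an
operator of rank $O(D^2)$, which proves the first claim.
\end{proof}

\begin{lemma}\label{lem:intertwine}
Fix $g\in C_c^\infty(\mR)$. For confined $u$ and $c\in\mR$, up to a negligible term,
\[
\|g(SH-c)Vu-Vg(S\sigma-c)u\|\le CS\eta\|u\| .
\]
\end{lemma}

\begin{proof}
Duhamel's formula reads
\[
\rme^{\rmi sH}Vu-V\rme^{\rmi s\sigma}u
=\rmi\int_0^s\rme^{\rmi(s-s')H}(HV-V\sigma)\,\rme^{\rmi s'\sigma}u\rmd s' .
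\]
For $|s|\le F^{\epsilon/2}S$ the vectors $\rme^{\rmi s'\sigma}u$ are confined. By \eqref{eq:H1} and
Lemma~\ref{lem:H}, the right side is then at most $C|s|\eta\|u\|$, up to a negligible term. Insert
this bound into $g(SH-c)=(2\pi)^{-1}\int\hat g(t)\rme^{\rmi t(SH-c)}\rmd t$. The range
$|t|>F^{\epsilon/2}$ makes a negligible contribution.
\end{proof}

\subsection{Approximate eigenvectors}

For $y\in B_{2D}$ and $j\in\mathbb{Z}$, let $w_j=\varphi(SH-j)Vf_y$. Then
$\sum_{j\in\mathbb{Z}}\|w_j\|^2=1$. Define the position error $e(y)$ and the lost mass
$\lambda(y)\in[0,1]$ by
\[
e(y)^2=\sum_{j\ge2}e_j^2,\qquad e_j^2=\sum_{\alpha=1}^2\|(Y_{j\alpha}-y_\alpha)w_j\|^2,\qquad
\lambda(y)=1-\sum_{j\ge2}\|w_j\|^2 .
\]

\begin{proposition}\label{prop:eigen}
We have
\[
\mE\,\one_{\Omega_0}\int|\nabla\sigma(y)|\,\big(e(y)^2+D^2\lambda(y)\big)\rmd y
\le CF^\epsilon\,\Vc D^2\omega .
\]
\end{proposition}

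\begin{proof}
We work on $\Omega_0$. Since $\eta\ge F^{-2}$, negligible terms can be absorbed in $S\eta$. Fix
$g\in C_c^\infty(-2,2)$ with $0\le g\le1$ and $g=1$ on $[-1,1]$.

The spot $f_y$ is negligible at distance more than $F^{\epsilon/2}$ from $y$. Within that distance,
$S|\sigma-\sigma(y)|\le CF^{-\epsilon/2}$. Hence $g(2S(\sigma-\sigma(y)))f_y\simeq f_y$. By
Lemma~\ref{lem:intertwine}, $Vf_y$ is within $CS\eta$ of the spectral subspace
$|SH-S\sigma(y)|\le1$. Therefore
\begin{equation}\label{eq:far}
\sum_{|j-S\sigma(y)|>2}\|w_j\|^2\le C(S\eta)^2 .
\end{equation}
These indices contribute at most $CD^2(S\eta)^2$ to $e(y)^2$. It also follows from \eqref{eq:far}
that
\begin{equation}\label{eq:lambda}
\lambda(y)\le C(S\eta)^2+\one_{\{\sigma(y)\le4/S\}} .
\end{equation}

There remain at most five indices $j\ge2$ with $|j-S\sigma(y)|\le2$. For each of them put
$u_j=\varphi(S\sigma-j)f_y$. This vector is \emph{deterministic}, smooth, confined and supported in
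$B_{2D}$. It satisfies $\|u_j\|\le1$ and $\|(\sy_\alpha-y_\alpha)u_j\|\le C$. By
Lemmas~\ref{lem:event} and~\ref{lem:intertwine}, $\|w_j-\tV u_j\|\le CS\eta$. Since $\tV u_j$ is
supported in $B_{3D}$, the cutoff in \eqref{eq:Z} does not affect it, and
\begin{align*}
\|(Y_{j\alpha}-y_\alpha)w_j\|&\le\|\Pi_j(\sy_\alpha-y_\alpha)\tV u_j\|+CDS\eta\\
&\le\|\Pi_jVu'\|+C(1+DS\eta),\qquad u'=V^\ast[\sy_\alpha,\tV]u_j .
\end{align*}
The vector $u'$ is confined and $\|u'\|\le CD$. We have $\Pi_j=\Pi_j\,g(SH-j)$. Since $j\ge2$, the
function $g(S\sigma-j)$ vanishes outside the deterministic set
\[
\mathcal{O}_y=\{y'\in B_{2D}:\ |\sigma(y')-\sigma(y)|\le4/S\}.
\]
Lemma~\ref{lem:intertwine} holds on $\Omega_0$ for all confined vectors, including random ones.
Applied to $u'$, it gives
\[
\|\Pi_jVu'\|\le\|\one_{\mathcal{O}_y}u'\|+CDS\eta .
\]
By \eqref{eq:filter}, \eqref{eq:commutators} and \eqref{eq:tail},
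$\mE\|u'-\zeta_\alpha u_j\|^2\le\varrho$. Proposition~\ref{prop:spread} and \eqref{eq:budget} now
yield
\[
\mE\,\one_{\Omega_0}e(y)^2\le C\big(\tau^3|\mathcal{O}_y|+1+D^2(S\eta)^2\big)
\le C\big(\tau^3|\mathcal{O}_y|+D^2\omega\big).
\]
By Fubini's theorem and \eqref{eq:band},
\[
\int|\nabla\sigma(y)|\,|\mathcal{O}_y|\rmd y
=\int_{B_{2D}}\int_{|\sigma(y)-\sigma(y')|\le4/S}|\nabla\sigma(y)|\rmd y\rmd y'
\le CD^2F^\epsilon\,\Vc/S .
\]
Together with $\|\nabla\sigma\|_1\le C\Vc$, this proves the bound for $e$. The bound for $\lambda$
follows from \eqref{eq:lambda}, \eqref{eq:budget} and \eqref{eq:band}.
\end{proof}

To pass from approximate eigenvectors to the operators in \eqref{eq:C}, consider on
$\mC^2\otimes\mathrm{ran}\,\Pi_j$ the Hermitian matrices
\[
\mathcal{D}=\begin{pmatrix}0&Z_j-z\\(Z_j-z)^\ast&0\end{pmatrix},\qquad
\mathcal{D}_0=\begin{pmatrix}0&y-z\\\overline{y-z}&0\end{pmatrix},\qquad
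E=\mathcal{D}-\mathcal{D}_0 .
\]
Let $\mathcal{G}=(\mathcal{D}-\rmi h)^{-1}$ and $\mathcal{G}_0=(\mathcal{D}_0-\rmi h)^{-1}$. The
blocks in the first column of $\mathcal{G}$ are
\[
\mathcal{G}^{11}=\rmi h\big[(Z_j-z)(Z_j-z)^\ast+h^2\big]^{-1},\qquad
\mathcal{G}^{21}=(Z_j-z)^\ast\big[(Z_j-z)(Z_j-z)^\ast+h^2\big]^{-1}.
\]
Those of $\mathcal{G}_0$ are $\rmi\sqrt{\pi\Psi_h(y-z)}$ and $c_h(y-z)$. We have
$\|\mathcal{G}\|\le1/h$. The matrix $\mathcal{G}_0$ acts only on $\mC^2$, with norm
$(|y-z|^2+h^2)^{-1/2}$. Also $\|E(c\otimes w_j)\|\le\sqrt2\,|c|\,e_j$ for $c\in\mC^2$. The resolvent
identities
\[
\mathcal{G}-\mathcal{G}_0=-\mathcal{G}E\mathcal{G}_0
=-\mathcal{G}_0E\mathcal{G}_0+\mathcal{G}_0E\mathcal{G}E\mathcal{G}_0
\]
therefore give
\begin{align}
\big\|\big(\mathcal{G}^{11}-\rmi\sqrt{\pi\Psi_h(y-z)}\big)w_j\big\|
&\le\frac{Ce_j}{h\,(|y-z|^2+h^2)^{1/2}},\label{eq:res1}\\
\big|\langle w_j,\mathcal{G}^{21}w_j\rangle-c_h(y-z)\|w_j\|^2\big|
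&\le C\,\frac{e_j\|w_j\|+e_j^2/h}{|y-z|^2+h^2}.\label{eq:res2}
\end{align}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $\mathcal{I}_h$ and $|\rho|^2$ take values in $[0,1]$, so the complement of $\Omega_0$ makes a
negligible contribution. On $\Omega_0$ it suffices to estimate the error of
$-\pi^{-1}\tr(X\,\bar\partial H)$, where $X=v\,\Cc(z)\,v$. Taking the real part and truncating can
only reduce this error.

\emph{Step 1: $X$ almost commutes with $H_1$.}
Since $\sum_j\varphi_j^2\le I$, we have $\|\Cc(z)\|\le1/h$. Since $\|(H-j/S)\Pi_j\|\le1/S$, we also
have $\|[H,\Cc(z)]\|\le2/(Sh)$. By Lemma~\ref{lem:H} and \eqref{eq:shift}, the operators $X$ and
$[H_1,X]$ have rank at most $CD^2$, and
\begin{equation}\label{eq:X}
\|X\|\le C/h,\qquad\|[H_1,X]\|\le C(\eta+k+1/S)/h .
\end{equation}

\emph{Step 2: the derivative falls on the object.}
Let $\Xi=(\partial_\alpha\tV)\tV^\ast$, so that $\|\Xi\|\le Ck$. Differentiation is bounded on the
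range of $v$. So \eqref{eq:H1} and the product rule give
\[
v(\partial_\alpha H_1)v\simeq v\tV(\partial_\alpha\sigma)\tV^\ast v+A+A^\ast,\qquad
A=v(\partial_\alpha\tV)\sigma\tV^\ast v\simeq v\,\Xi H_1v .
\]
Now $\Xi+\Xi^\ast=\partial_\alpha(\tV\tV^\ast)$. By Lemma~\ref{lem:event}(b), $(\Xi+\Xi^\ast)H_1v$ is
negligible. Taking adjoints, $A^\ast\simeq-vH_1\Xi v$, and hence
$A+A^\ast\simeq v[\Xi,H_1]v$. By cyclicity of the trace, \eqref{eq:X} and \eqref{eq:budget},
\[
|\tr(X[\Xi,H_1])|=|\tr(\Xi[H_1,X])|\le CkD^2(\eta+k+1/S)/h\le C\Vc\omega/h .
\]
Here we used $kD^2\le\beta\Vc$. Combining this with \eqref{eq:HH1}, we obtain
\begin{equation}\label{eq:step2}
\tr(X\,\bar\partial H)=\int\bar\partial\sigma(y)\,\langle g_y,\Cc(z)g_y\rangle\rmd y
+O(\Vc\omega/h),\qquad g_y=v\tV\Lambda\delta_y ,
\end{equation}
because $v\tV=v\tV\Lambda$. Since $g_y-\tV f_y=[v,\tV]\Lambda\delta_y$, we have, up to a negligible
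term,
\begin{equation}\label{eq:gy}
\|g_y-Vf_y\|\le Ck,\qquad y\in B_{2D}.
\end{equation}
As $k\le C\omega$, we may replace $g_y$ by $Vf_y$ in \eqref{eq:step2}.

\emph{Step 3: comparison with the Cauchy formula.}
Sum \eqref{eq:res2} over $j\ge2$, and use $\sum_je_j\|w_j\|\le e\le h+e^2/h$ and $|c_h|\le1/h$. This
gives
\[
\big|\langle Vf_y,\Cc(z)Vf_y\rangle-c_h(y-z)\big|
\le C\,\frac{h+e(y)^2/h}{|y-z|^2+h^2}+\frac{\lambda(y)}{h}.
\]
Since $h\ge1$, the integral of $(|y-z|^2+h^2)^{-1}$ over $z\in B_{2D}$ is at most $C\log F$. By
\eqref{eq:cauchy}, \eqref{eq:step2}, Proposition~\ref{prop:eigen} and \eqref{eq:budget},
\begin{align*}
\mE\,\one_{\Omega_0}\int_{B_{2D}}\Big|\frac1\pi\tr(X\,\bar\partial H)+\sigma\ast\Psi_h(z)\Big|\rmd z
&\le C\Vc\log F\,\Big(h+\frac{F^\epsilon D^2\omega}{h}\Big)\\
&\le CF^{5\epsilon}\,\Vc\Big(h+\frac{h_\ast^2}{h}\Big).
\end{align*}
Finally, $\int|y|\Psi_h(y)\rmd y=\pi h/2$, so Lemma~\ref{lem:object} gives
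$\|\sigma\ast\Psi_h-|\rho|^2\|_1\le C\Vc(h+\delta)$. If $\delta\ne0$, then
$\delta=N\le dN^{-1/2}\le h_\ast\le h+h_\ast^2/h$. Dividing by $D^2=d\,\Vc$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
In this proof the unit of length is $r_F$, so that $a=F^{1/2}$ and $b=F^{-1/2}$. Let
$\epsilon<1/12$, and take $C_\gamma$ so large that $n^2\le F^\epsilon$. Then
$a_e=\sqrt\tau/l\le F^\epsilon$. Hence \eqref{eq:object} and \eqref{eq:regime} hold with the radius
$F^{2\epsilon}\ge D$, and $h=F^{-\gamma_0/2}$ lies between $b$ and this radius. By \eqref{eq:hstar},
$h_\ast\le F^{c\epsilon-\gamma_0/2}$ for an absolute constant $c$. Theorem~\ref{thm:main} then bounds
the error in the corollary by $CF^{c'\epsilon-\gamma_0/2}$, with $c'$ absolute. Choose $\epsilon$
with $c'\epsilon<(\gamma_0-\gamma)/2$. Since $F\ge2^{2C_\gamma}$, increasing $C_\gamma$ makes this
bound at most $F^{-\gamma/2}$.
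\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:focus}]
Let $g_y'$ be the columns of the Hilbert--Schmidt operator $vU_0^\ast\chi U$. Denote by
$\mathcal{G}^{11}_j$ the block in \eqref{eq:res1}. Then
\[
\pi J_z(y)=\sum_{j\ge2}\|\mathcal{G}^{11}_j\varphi_jg_y'\|^2\le\|g_y'\|^2/h^2 .
\]
For every realization, $\int\|g_y'\|^2\rmd y=\|vU_0^\ast\chi\|_{\HS}^2\le CF^2$. So the complement of
$\Omega_0$ makes a negligible contribution. On $\Omega_0$, the triangle inequality in $\ell^2$ and
\eqref{eq:res1} give
\[
\Big|\sqrt{J_z(y)}-\sqrt{\Psi_h(y-z)}\Big|
\le\frac Ch\Big(\|g_y'-Vf_y\|+\lambda(y)+\frac{e(y)}{(|y-z|^2+h^2)^{1/2}}\Big).
\]
By Lemma~\ref{lem:event}(c), $\int_{B_{2D}}\|g_y'-g_y\|^2\rmd y$ is negligible. By \eqref{eq:gy},
$\|g_y-Vf_y\|^2\le C\omega$. Square the inequality, multiply by $|\nabla\sigma(y)|$, and integrate in
$y$ and $z$. Proposition~\ref{prop:eigen} bounds the expectation by
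$CF^\epsilon\log F\,\Vc D^2\omega/h^2$, and \eqref{eq:budget} completes the proof.
\end{proof}

\end{document}
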